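# Growing Perceptron Decision Trees with a Margin: Polynomial Size and Optimal Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract** Margin bounds certify a perceptron decision tree after it has been found, but they do not say whether top-down growth can find a good tree. We prove that it can, under every distribution and with every splitting criterion, provided that the splits obey a margin constraint. For each fixed margin γ, the resulting algorithm runs in polynomial time and comes within a factor 1+ε of the margin error of the best tree of depth d, whatever the size of that tree. From m examples in the unit ball, its excess error is $d^{\lfloor 1/(4\gamma^2)\rfloor}/m$ up to powers of $\log m$, independently of the dimension and of the number of classes. No learning algorithm has a smaller exponent. We also give a distribution, separated with constant margin by a tree with K nodes, on which exact optimization of the twoing, Gini or entropy criterion over all hyperplanes needs $2^{\Omega(K^{1/4}/\log K)}$ nodes. Under the margin constraint the same criteria need $K(\log K)^{O(1)}$ nodes.

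**Key Words:** Capacity Control, Decision Trees, Margin, Top-Down Induction, Minimax Rates.

## 1 Introduction

Perceptron Decision Trees (PDTs), also called oblique trees, classify an input by a sequence of linear threshold tests. They are usually grown greedily from the root, as in CART [9] and OC1 [22]. Bennett, Cristianini, Shawe-Taylor and Wu [6] proved that a tree consistent with m examples in the unit ball, with node margins $\gamma_i$, has error $\tilde O(\sum_i\gamma_i^{-2}/m)$. They also found experimentally that biasing OC1 toward large margins improves it. Their theorem concerns the finished tree, so it leaves open what a margin bias does for the growth process.

In this paper we show that a margin bias can make top-down growth an optimal learning method. Fix $\gamma\le 1/2$ and put

$$s=\lfloor 1/(4\gamma^2)\rfloor .$$

We first show that margins control size: a tree of depth d and margin γ has only $O_\gamma(d^s)$ occupied leaves. We then turn the proof into a constraint on splits, which can be combined with any splitting criterion. The resulting algorithm, CAP, runs in time polynomial in d and nearly linear in m. For every distribution, with high probability, its tree satisfies

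$$\text{error}\;\le\;(1+\epsilon)\cdot\big(\text{least }\gamma\text{-margin error at depth }d\big)+\frac{d^{\,s}\,(\epsilon^{-1}\log m)^{O_\gamma(1)}}{m}.$$

This is Theorem 3.9. The exponent s is optimal for every γ (Theorem 3.10). Without the constraint, the standard criteria can need exponentially many nodes, even when every split is optimized exactly (Theorem 4.3).

Earlier guarantees for top-down growth are of a different kind. Kearns and Mansour [18] assume that a weakly predictive split always exists, and obtain a size exponential in the inverse square of its advantage. The general bound of Cattaneo, Chandak and Klusowski [10] for oblique CART decays with the reciprocal of the depth, which again allows exponential size. The results in [7, 26] concern axis-parallel trees under product distributions.

Learning with a margin has been studied most closely for intersections of halfspaces [4, 14, 16, 19, 24]. Recent algorithms for more general functions of halfspaces need no margin, but take time subexponential in the dimension [3, 13]. For fixed γ, a random projection as in [4] followed by a grid already gives a polynomial learner with additive error, and we regard this as folklore. It gives neither the optimal exponent nor the rate 1/m, and it does not analyze greedy growth. To our knowledge, the exponent, its attainment by a top-down algorithm, and the exponential separation are new.

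## 2 Perceptron Decision Trees

Inputs lie in the unit ball of a Euclidean or separable Hilbert space, so kernels are allowed. Labels lie in any finite set.

**Definition 2.1** *A PDT is a finite binary tree in which each internal node has a unit vector w and a threshold θ, and each leaf has a label. An input x turns right when $\langle w,x\rangle\ge\theta$, and left otherwise. It is* safe *for the tree if $|\langle w,x\rangle-\theta|\ge\gamma$ at every internal node on its own path. An example (x,y) is a* margin error *if it is misclassified or x is not safe.*

For a distribution Q, let $\mathrm{er}_Q(T)$ be the probability of misclassification and $\mathrm{er}^\gamma_Q(T)$ the probability of a margin error. Our benchmark is

$$\mathrm{opt}_Q=\inf\{\mathrm{er}^\gamma_Q(T^*):T^*\text{ has depth at most }d\}.$$

No bound is placed on the size of $T^*$, so the benchmark covers several familiar classifiers.

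**Examples.**

- A PDT with K internal nodes has depth at most K.
- A decision DAG of pairwise support vector machines for k classes [25] unfolds into a PDT of depth k−1.
- A vote over PDTs whose depths sum to d unfolds into a PDT of depth d. So does a network whose first layer consists of d threshold units.

When a tree is grown for Q, each node v receives a most probable label $y_v$ among the examples that reach it. An empty node inherits its parent's label. We write

$$p_v=Q(x\text{ reaches }v),\qquad e_v=Q(x\text{ reaches }v,\ y\ne y_v).$$

Neither quantity increases from a node to its children. The error of the tree is the sum of $e_v$ over the leaves.

If $e_v>0$, let $Q_v$ be the equal mixture of Q conditioned on reaching v, and Q conditioned on reaching v with $y\ne y_v$. Thus $Q_v$ gives at least half of its weight to the examples that v misclassifies.

## 3 Theoretical Analysis of Size and Generalization

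Fix $0<\gamma\le1/2$ and a slack $0<\eta\le\gamma/2$. We use two distances and two associated integers:

$$\rho_1=\eta,\qquad \rho_2=2\gamma-3\eta,\qquad r_j=\lfloor\rho_j^{-2}\rfloor\quad(j=1,2).$$

Two choices of slack matter. With $\eta=\gamma/2$, both $r_j$ are at most $4/\gamma^2$. Since $4\gamma^2(s+1)>1$, a sufficiently small η, depending only on γ, gives $r_2=s$. We call such a slack *fine*.

### 3.1 Margins and tree size

For a point c, a unit vector w and $\rho>0$, the *cap at distance ρ from c* is

$$C(c,w,\rho)=\{x:\langle w,x-c\rangle\ge\rho\}.$$

We attach a *centre* to each node of a tree, with the origin at the root. Along each edge the centre either stays fixed or *moves into a cap* $C(c,w,\rho)$, which means that c is replaced by $c+\rho w$.

**Lemma 3.1** *Suppose that the centre moves from the origin successively into caps at distances $a_1,\dots,a_k$, and ends at c. If $\|x\|\le1$ and x lies in all these caps, then $\|x-c\|^2\le1-\sum_i a_i^2$. In particular, if such an x exists, at most $r_j$ of the distances are at least $\rho_j$.*

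**Proof:** For $x\in C(c,w,a)$,

$$\|x-c-aw\|^2=\|x-c\|^2-2a\langle w,x-c\rangle+a^2\le\|x-c\|^2-a^2 .$$

Apply this at each move. □

This is the perceptron argument [23] with inputs and weights exchanged. Describing an input by the few tests on which a running estimate of it fails is also the idea behind [1, 17]. Counting leaves by their exceptional turns is familiar from the study of tree rank and mistake bounds [11, 20]. To reach the exact exponent we need one more observation: a test either moves the centre on both branches, or moves it by almost 2γ on one branch.

**Lemma 3.2** *Consider a test (w,θ), a point c, and the points whose distance from the hyperplane is at least γ.*

*(a) If $|\langle w,c\rangle-\theta|<\gamma-2\eta$, those on each side lie in a cap at distance $\rho_1+\eta$ from c.*

*(b) Otherwise, those on the side opposite to c lie in a cap at distance $\rho_2+\eta$ from c.*

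**Proof:** Put $a=|\langle w,c\rangle-\theta|$, and let $w'=\pm w$ point toward the side in question. In case (a), $\langle w',x-c\rangle\ge\gamma-a>2\eta$. In case (b), $\langle w',x-c\rangle\ge\gamma+a\ge2\gamma-2\eta$. □

**Theorem 3.3** *In a PDT of depth d, at most $2^{r_1}(d+1)^{r_2}$ leaves are reached by safe points of the unit ball. With a fine slack this is $O_\gamma(d^s)$.*

**Proof:** Assign centres downward from the root, using Lemma 3.2. In case (a), move the centre into the respective cap on both edges. In case (b), move it only on the edge leading away from it.

By Lemma 3.1, the path of a safe point has at most $r_1$ nodes of kind (a), and at most $r_2$ moves at nodes of kind (b). Its leaf is determined by the turns at the former and the depths of the latter. □

So for fixed γ, the sum over nodes in the bound of [6] is automatically polynomial in the depth. We next show how to obtain a tree of about this size without knowing any large-margin tree.

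### 3.2 A margin constraint for top-down growth

Fix an accuracy $0<\epsilon\le1$ and a stopping level $0<\tau<1$. Put

$$\beta_1=\frac{\epsilon}{48},\qquad\beta_2=\frac{\epsilon}{48d},\qquad N=\prod_{j=1}^2\Big(2+\frac{\ln(1/\tau)}{\beta_j}\Big)^{r_j}.\tag{1}$$

**Definition 3.4** *Let v be a node with centre $c_v$ and $e_v\ge\tau$. A cap $C=C(c_v,w,\rho)$ is* admissible of type j *if*

$$\rho\ge\rho_j\quad\text{and}\quad Q_v(C)\ge\beta_j .$$

*Splitting by C sends the cap to the right child, whose centre is $c_v+\rho w$. The left child keeps $c_v$. The node is* exhausted *if, for both j = 1 and j = 2, every cap at distance $\rho_j+\eta$ from $c_v$ has $Q_v$-weight less than $2\beta_j$.*

The constraint asks for a margin between the hyperplane and the centre, and asks for a larger one when the split cuts off few examples. It does not require an empty band in the data. A node with no admissible cap is exhausted. If a split has both types, we assign it either one.

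The first lemma shows that admissible splits cannot fragment the data, however they are chosen.

**Lemma 3.5** *Every tree grown by admissible splits has at most N leaves.*

**Proof:** Every right child has positive probability. By Lemma 3.1, a path therefore has at most $r_j$ right turns of type j.

For the left turns we use the potential $p_ve_v$, a variant of the count of conflicting pairs in [15]. It is at most 1 and never increases along a path. Suppose that a cap of type j contains a fraction a of the mass at v, and a fraction b of the misclassified mass. Then $a+b\ge2\beta_j$, so the potential of the left child is at most

$$(1-a)(1-b)\,p_ve_v\le\exp(-2\beta_j)\,p_ve_v .$$

An internal node has $p_ve_v\ge\tau^2$. The path to it thus has at most $L_j=\ln(1/\tau)/\beta_j$ left turns of type j.

Now describe a leaf by two lists. For each right turn of type j on its path, list j records the number of earlier left turns of type j. The lists determine the path: at a node of type j, turn right exactly when the next unused entry of list j equals the current number of left turns of that type. List j has at most $r_j$ entries, each an integer in $[0,L_j]$. It therefore has at most $(L_j+2)^{r_j}$ possible values. □

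The second lemma shows that where growth stops, no large-margin tree does much better than a constant.

**Lemma 3.6** *Let v be exhausted and let $T^*$ have depth at most d. Let $\ell_v$ be the probability that an example reaches v and is a margin error of $T^*$. Then $e_v\le(1+\epsilon)\ell_v$.*

**Proof:** Run the point $c_v$ down $T^*$. Halt at the first node to which case (a) of Lemma 3.2 applies, if there is one. Let E be the union of the caps given by case (b) at the nodes passed, and of the two caps given by case (a) at the halting node. Since v is exhausted,

$$Q_v(E)\le2d\beta_2+4\beta_1=\epsilon/8 .$$

So E contains at most a fraction ε/4 of the mass at v, and at most a fraction ε/4 of the misclassified mass at v.

A point outside E that is safe for $T^*$ cannot part from $c_v$ at a node passed, and cannot reach a halting node. Any such point therefore receives the label $y^*=T^*(c_v)$. It follows that every example outside E with $y\ne y^*$ is a margin error.

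If $y^*=y_v$, this gives $\ell_v\ge(1-\epsilon/4)e_v$. Otherwise, let b be the probability of reaching v with $y\ne y^*$. Since $y_v$ is a most probable label, $b\ge e_v$ and $b\ge p_v/2$. Hence

$$\ell_v\ge b-\epsilon p_v/4\ge(1-\epsilon/2)b\ge(1-\epsilon/2)e_v .$$

In both cases the claim follows from $(1-\epsilon/2)^{-1}\le1+\epsilon$. □

Combining the two lemmas gives a guarantee that does not depend on the splitting criterion.

**Theorem 3.7** *Let Q be any distribution. Grow T by arbitrary admissible splits until every leaf is exhausted or has $e_v<\tau$. Then T has at most N leaves, and*

$$\mathrm{er}_Q(T)\le(1+\epsilon)\,\mathrm{opt}_Q+N\tau .$$

*If Q is the empirical distribution of m examples and $\tau=1/m$, the term Nτ can be omitted.*

**Proof:** A leaf that satisfies neither stopping condition has an admissible cap, and growth terminates by Lemma 3.5. Sum Lemma 3.6 over the exhausted leaves and take the infimum over $T^*$. Each other leaf contributes less than τ. In the empirical case, $e_v<1/m$ implies $e_v=0$. □

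### 3.3 The algorithm CAP

It remains to find admissible caps efficiently. As in [5], it suffices to try directions spanned by a few examples. Put $q=\lfloor2/\eta^2\rfloor+1$. A *trial* at v draws $x_1,\dots,x_q$ independently from $Q_v$ and proposes the directions of the nonzero vectors

$$u_k=\sum_{i\le k}(x_i-c_v),\qquad k=1,\dots,q .$$

**Lemma 3.8** *If $e_v\ge\tau$ and v is not exhausted, then with probability at least $\beta_2^{\,q}$ a trial proposes the direction of an admissible cap.*

**Proof:** Choose j and a cap $A=C(c_v,w,\rho_j+\eta)$ with $Q_v(A)\ge2\beta_j$. Let $C_k$ be the cap at distance $\rho_j$ in direction $u_k$. We take $u_0=0$, and let $C_k$ be empty when $u_k=0$.

Call draw k+1 *good* if it lies in $A\setminus C_k$. If $C_k$ is not admissible, this has conditional probability at least $\beta_j\ge\beta_2$. So with probability at least $\beta_2^{\,q}$, either some $C_k$ is admissible or all q draws are good. We show that the second alternative is impossible.

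Suppose that all draws are good. Then $\|u_q\|\ge\langle w,u_q\rangle\ge q(\rho_j+\eta)$. Also $\|x_i-c_v\|\le1$ by Lemma 3.1, so

$$\|u_{k+1}\|^2\le\|u_k\|^2+2\rho_j\|u_k\|+1 .$$

Put $b_k=1/\eta+k(\rho_j+\eta/2)$. Since $1\le\eta b_k$, we have $b_k^2+2\rho_jb_k+1\le b_{k+1}^2$. By induction, $\|u_k\|\le b_k$. Comparing the two bounds on $\|u_q\|$ gives $q\le2/\eta^2$, a contradiction. □

**Algorithm CAP**

The input is a sample S of size m, the parameters d, γ, η, ε and δ, and any splitting criterion.

1. Let Q be the empirical distribution. Put $\tau=1/m$ and $M=\lceil\beta_2^{-q}\ln(6N/\delta)\rceil$. Start with a root whose centre is the origin.
2. At each new node v with $e_v>0$:
   - Run M trials.
   - For each proposed direction, consider the caps whose boundary passes through an example at v.
   - If none of these is admissible, make v a leaf. Otherwise split by the admissible one that the criterion prefers.
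3. Output the tree, with the label $y_v$ at each leaf v.

We can now state the main theorem. Running time counts arithmetic operations, inner products of examples, and evaluations of the criterion.

**Theorem 3.9** *Let P be any distribution, and let $m\ge2$, $\epsilon\le1/5$ and $0<\delta<1$. Given m independent examples, CAP takes time $O(NMqm\log m)$ and outputs a PDT T with at most N leaves. With probability at least $1-\delta$,*

$$\mathrm{er}_P(T)\le(1+4\epsilon)\,\mathrm{opt}_P+O\!\left(\frac{qN\ln m+\ln(1/\delta)}{\epsilon m}\right),$$

*where the implied constant is absolute. In particular:*

*(i) With a fine slack, $N\le d^{\,s}(2+\epsilon^{-1}\ln m)^{O_\gamma(1)}$, and the time is $m\,(2+d\epsilon^{-1}\ln m)^{O_\gamma(1)}\ln(2/\delta)$.*

*(ii) With $\eta=\gamma/2$, $N\le(2+d\epsilon^{-1}\ln m)^{O(1/\gamma^2)}$, and the time bound holds with exponent $O(1/\gamma^2)$.*

**Proof:** The size bound is Lemma 3.5. At each node we maintain $\|c_v\|^2$ and the products $\langle c_v,x\rangle$ for the examples x. For each proposed direction, the projections of the examples can then be updated, sorted and scanned in $O(m\log m)$ operations. This gives the time bound, and (i) and (ii) follow from (1).

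For the error bound we use three events, each of probability at least $1-\delta/3$.

*The search succeeds.* An admissible cap remains admissible when its boundary is moved up to the nearest example of v inside it. By Lemma 3.8, a node that is searched and is not exhausted becomes a leaf with conditional probability at most $(1-\beta_2^{\,q})^M\le\delta/(6N)$. At most 2N nodes are searched. If no search fails, Theorem 3.7 gives

$$\mathrm{er}_S(T)\le(1+\epsilon)\,\mathrm{opt}_S.\tag{2}$$

*The benchmark does well on the sample.* Fix $T^*$ of depth at most d with $\mathrm{er}^\gamma_P(T^*)\le\mathrm{opt}_P+1/m$. Bernstein's inequality for this one tree gives

$$\mathrm{opt}_S\le(1+\epsilon)\Big(\mathrm{opt}_P+\frac1m\Big)+\frac{2\ln(3/\delta)}{\epsilon m}.\tag{3}$$

*The output generalizes.* We use sample compression [21]. Given its ancestors, an internal node is determined by at most q sample indices for its direction and one for its threshold. A leaf label is determined by one index. List the nodes in preorder and pad with blanks. This describes T by a string of length $k=2N(q+1)$ over m+1 symbols.

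Fix such a string and condition on the examples it names. If it describes a tree $T'$, the number of errors of $T'$ on the other examples is binomial, with mean $\mu\ge m\,\mathrm{er}_P(T')-k$. By the Chernoff bound, except with probability $e^{-t}$ this number is at least

$$\mu-\sqrt{2\mu t}\ge(1-\epsilon)\mu-t/(2\epsilon).$$

Take $t=k\ln(m+1)+\ln(3/\delta)$. A union bound over the strings gives

$$(1-\epsilon)\,\mathrm{er}_P(T)\le\mathrm{er}_S(T)+\frac{k+t/(2\epsilon)}{m}.\tag{4}$$

Combine (2), (3) and (4), using $(1+\epsilon)^2/(1-\epsilon)\le1+4\epsilon$. □

**Remark.** A small change also gives the output margins in the sense of [6] on all but a fraction $\zeta\in(0,1)$ of the sample. Put $J=\lceil8\ln m/(\zeta\eta^2)\rceil$. After choosing a cap at distance ρ, divide $[\rho-\eta/2,\rho]$ into J equal intervals. The number of examples in the cap stays between 1 and m, so across some interval it changes by a factor of at most $m^{1/J}$. Split at the midpoint of that interval.

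The number of examples closer than $\eta/(4J)$ to the hyperplane is then at most $m^{1/J}-1\le\zeta\eta^2/4$ times the number that turn right. Each example turns right at most $4/\eta^2$ times. So all but ζm examples have margin $\eta/(4J)$ along their whole path. Theorem 3.7 still holds, with $r_j$ computed from $\rho_j-\eta/2$.

### 3.4 Lower bounds

Both lower bounds use the following set. For $n\ge2$, let $X_n\subset\mathbb R^{sn}$ consist of the vectors with s blocks of length n, each block having one entry $1/\sqrt s$ and all other entries zero. These are $n^s$ unit vectors. Comparing any coordinate with $1/(2\sqrt s)$ is a test with margin $1/(2\sqrt s)\ge\gamma$ on all of $X_n$.

**Theorem 3.10** *Let $d\ge s$, $n=\lfloor d/s\rfloor+1$ and $m\ge n^s$. For every learning algorithm, whatever its running time and the form of its hypotheses, there is a two-class distribution with $\mathrm{opt}_P=0$ on which its expected error from m examples is at least*

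$$\frac{(d/s)^s}{16\,m}.$$

**Proof:** Each block can be read with at most n−1 coordinate tests. So some tree of depth at most d and margin γ gives every point of $X_n$ its own leaf, and every labeling has $\mathrm{opt}_P=0$.

The rest is the standard argument [12]. Give mass $1/(2m)$ to each of $n^s-1$ points, give the remaining mass to the last point, and choose the labels by fair coins. Each light point is absent from the sample with probability at least 1/2, and is then misclassified with probability at least 1/2. The error averaged over the labelings is at least $(n^s-1)/(8m)\ge n^s/(16m)$. □

Thus the exponent in Theorem 3.9(i) is exact, and the same tree shows that Theorem 3.3 is tight.

If the benchmark has only K nodes, margin bounds such as [6] suggest that a cost nearly linear in K might suffice. For statistical query algorithms it does not. Such an algorithm receives the expectations of functions $\psi(x,y)\in[-1,1]$ of its choice, up to a tolerance λ.

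**Proposition 3.11** *Let $n\ge2$ be a power of two, $K=sn/2$ and $\lambda\le2^{-s}$. Suppose that a statistical query algorithm, on every distribution over $X_n\times\{\pm1\}$, has error within $2^{-s-1}$ of the least margin error of K-node trees, with probability at least 1/2. Then it makes at least $\lambda^2(n-1)^s/2-1$ queries.*

**Proof:** Identify $X_n$ with $\{1,\dots,n\}^s$, and let x be uniform. Consider the labelings $f(x)=\prod_j\chi_j(x_j)$, where each $\chi_j$ is a nonconstant Walsh function. These $(n-1)^s$ functions are orthonormal.

A chain of K coordinate tests can output +1 exactly when all $\chi_j(x_j)=1$. Its margin error is $1/2-2^{-s}$. A successful hypothesis therefore has correlation at least $2^{-s}\ge\lambda$ with f.

Following [8], answer each query as if the label were a fair coin. By Bessel's inequality, each answer is invalid for at most $\lambda^{-2}$ of the labelings, and the final hypothesis succeeds for at most $\lambda^{-2}$ of them. Averaging over the labelings and the algorithm's coins gives the bound. □

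So either the number of queries or the inverse tolerance must be $K^{\Omega(1/\gamma^2)}$ as K grows. Up to a constant factor, this is the exponent in Theorem 3.9(ii) with d = K.

## 4 Comparison with OC1

Theorem 3.7 holds for every splitting criterion, so one might suspect that a good criterion would succeed without the constraint. We now show that the standard ones do not.

### 4.1 Review of OC1

OC1 searches for the hyperplane that most reduces an impurity, and prunes the tree afterwards. We give it ideal conditions: it knows the distribution and finds the best hyperplane exactly.

We consider two classes. An *impurity* is a concave function $G:[0,1]\to[0,1]$ such that

$$G(p)-\tfrac12G(p-h)-\tfrac12G(p+h)\ge h^2\qquad\text{whenever }p\pm h\in[3/8,5/8].$$

This includes the Gini index $4p(1-p)$, the binary entropy, and the function $2\sqrt{p(1-p)}$ of [18]. For two classes, the twoing value used by OC1 equals the decrease in this Gini index.

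The *table* of a set A at a node is the pair $z=(z_+,z_-)$, where $z_\pm$ is the probability of $x\in A$ and $y=\pm1$, conditional on reaching the node. Let π be the table of the whole node. The gain of the split into A and its complement is

$$\Gamma(z)=\Psi(\pi)-\Psi(z)-\Psi(\pi-z),\qquad\Psi(z)=(z_++z_-)\,G\Big(\frac{z_+}{z_++z_-}\Big),$$

with $\Psi(0)=0$. The function Ψ is nonnegative, concave and positively homogeneous, and hence nondecreasing in each coordinate. The gain Γ is convex and vanishes at 0 and π.

### 4.2 The distribution

The input has two parts. A vector u determines the label with a large margin, although no single hyperplane in u says much about it. A scalar t says only a little about the label, but offers a new small gain at every scale.

Let K be large, and put

$$n=\lceil144\ln(2K)\rceil,\qquad\kappa=\frac{n+1}{\sqrt K},\qquad\alpha=\frac{4(n+1)}{K^{1/4}},\qquad\Delta=\Big\lfloor\frac1{4\alpha}\Big\rfloor .$$

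Let H be the cube $\{\pm n^{-1/2}\}^n$.

**Lemma 4.1** *There are disjoint sets $U_+,U_-\subset H$, each of size K, with the following properties. Distinct points of $U_+\cup U_-$ have inner product at most 1/6. For every halfspace, the fractions of $U_+$ and of $U_-$ that it contains are each within κ of the fraction of H that it contains.*

**Proof:** Draw the 2K points independently and uniformly from H. By Hoeffding's inequality, a given pair has inner product above 1/6 with probability at most $e^{-n/72}\le(2K)^{-2}$. So some pair does with probability less than 1/2.

By Sauer's lemma, halfspaces cut out at most $2^{(n+1)^2}$ subsets of H. The second property therefore fails with probability at most $4\cdot2^{(n+1)^2}e^{-2K\kappa^2}<1/2$. □

Let φ(t) be the distance from t to the nearest integer. The partial sums of the alternating Takagi series (see [2]) are

$$F_k(t)=\sum_{i=0}^{k-1}(-1/2)^i\,\varphi(2^it).$$

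They satisfy $F_k(t)=\varphi(t)-\tfrac12F_{k-1}(2t)$, with $F_0=0$. Since $\varphi(2t)\le2\varphi(t)$, induction gives

$$0\le F_k\le\varphi,\qquad F_k(1/2)=1/2\qquad(k\ge1).\tag{5}$$

Put $g=\alpha F_\Delta'$. Then $|g|\le\alpha\Delta\le1/4$ and $\int_0^1g=0$.

The distribution $P_K$ is as follows. Choose $y=\pm1$ by a fair coin. Given y, choose u uniformly from $U_y$, and independently choose $t\in[0,1]$ with density $1+yg(t)$. The input is

$$x=\Big(\frac{24}{25}\,u,\ \frac7{25}\,t\Big).$$

It lies in the unit ball, and the marginal distribution of t is uniform.

For $u'\in U_+$, the product $\langle(u',0),x\rangle$ equals 24/25 when $u=u'$, and is at most 4/25 otherwise. A chain of K tests with threshold 14/25 therefore classifies $P_K$ perfectly, with margin 2/5.

**Lemma 4.2** *Consider a node consisting of all examples whose t lies in a dyadic interval of length $2^{-j}$, where $j<\Delta$. For every impurity, bisecting this interval is the unique best hyperplane split, up to null sets.*

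**Proof:** Rescale the interval to [0,1]. On it, g becomes a constant plus $(-1)^j\alpha F'$, where $F=F_{\Delta-j}$. The table of $\{t\le a\}$ is

$$Z(a)=a\pi+(-1)^j\,\frac\alpha2\,F(a)\,(1,-1).$$

Both coordinates of Z have slope in [3/8, 5/8]. Bisection changes the positive fraction by ±α/2, so its gain $\Gamma^*$ is at least $\alpha^2/4$.

*Splits in t alone.* We have

$$Z(a)=2F(a)\,Z(1/2)+\big(a-F(a)\big)\,\pi+\big(1-a-F(a)\big)\cdot0 .$$

By (5) this is a convex combination. Convexity of Γ gives

$$\Gamma(Z(a))\le2F(a)\,\Gamma^*\le\big(1-2|a-\tfrac12|\big)\,\Gamma^* .\tag{6}$$

*General hyperplanes.* Up to null sets, one side of any split has the form $\{t\le\frac12+\xi(u)\}$. If the hyperplane involves t, then ξ is an affine function $\ell(u)=\langle w,u\rangle+w_0$ clipped to $[-\frac12,\frac12]$. Otherwise ξ takes the values $\pm\frac12$ on complementary halfspaces.

Let $\mathbb E$ denote the uniform average over H, and put $b=\max_H|\xi|$ and $\mu=\mathbb E|\xi|$. If b = 0 the split is the bisection, so assume b > 0. We claim that

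$$b\le(n+1)\mu .\tag{7}$$

If the hyperplane does not involve t, then $b=\mu$. Otherwise put $B=\max_H|\ell|\le\|w\|+|w_0|$. By the Cauchy–Schwarz inequality,

$$B\cdot\mathbb E|\ell|\ge\mathbb E\,\ell^2=\frac{\|w\|^2}n+w_0^2\ge\frac{B^2}{n+1}.$$

Since $|\xi|\ge(b/B)|\ell|$, the claim follows.

Let z be the table of the split. Its coordinate $z_\pm$ is the average of $Z_\pm(\frac12+\xi(u))$ over $U_\pm$. We compare it with $z'=\mathbb E\,Z(\frac12+\xi)$. By (6) and Jensen's inequality,

$$\Gamma(z')\le(1-2\mu)\,\Gamma^* .\tag{8}$$

Every level set $\{\xi>h\}$ is cut out of H by a halfspace. Integrating Lemma 4.1 over $h\in[-b,b]$ against the slope of $Z_\pm$ gives

$$|z_\pm-z'_\pm|\le\nu,\qquad\text{where }\nu=\tfrac54\,b\kappa .$$

Put $\sigma=z'_++z'_-$. Each coordinate of z′ is at least $3\sigma/8$. If σ > 0, it follows that $z\ge\max\{0,\,1-8\nu/(3\sigma)\}\,z'$ coordinatewise. Since Ψ is monotone and homogeneous, and $\Psi(z')\le\sigma$, we obtain

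$$\Psi(z)\ge\Psi(z')-8\nu/3 .$$

This is trivially true when σ = 0. The same argument applies to $\pi-z$ and $\pi-z'$.

Using (7), (8) and $\alpha^2=16(n+1)\kappa$, we conclude that

$$\Gamma(z)\le\Gamma(z')+\frac{20}3\,b\kappa\le\Gamma^*-\mu\Big(\frac{\alpha^2}2-\frac{20}3(n+1)\kappa\Big)<\Gamma^* .\qquad\square$$

### 4.3 Tree sizes

**Theorem 4.3** *For every sufficiently large K, the distribution $P_K$ lies in dimension $O(\log K)$ and is classified perfectly, with margin 2/5, by a PDT with K internal nodes. For every impurity, the following hold.*

*(a) If each split maximizes the gain over all hyperplanes, then under any stopping and pruning rule, a tree with error at most 1/4 has $2^{\Omega(K^{1/4}/\log K)}$ nodes.*

*(b) If the splits are restricted to admissible ones, growth stops with $K(\log K)^{O(1)}$ nodes, and the error tends to zero as K grows.*

**Proof:** By Lemma 4.2 and induction, the first Δ levels of the unconstrained tree only bisect intervals of t. A leaf of depth at most Δ has conditional error at least 3/8. If the total error is at most 1/4, such leaves carry at most 2/3 of the probability. So at least $2^\Delta/3$ nodes of depth Δ remain internal, which proves (a).

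For (b), apply Theorem 3.7 with $\gamma=2/5$, $\eta=1/40$, $d=K$, $\epsilon=1$ and $\tau=K^{-2}$. Here $\mathrm{opt}_{P_K}=0$. Also $\rho_2^2>1/2$, so $r_2=1$. Thus $N=K(\log K)^{O(1)}$, and the error is at most $N/K^2$. □

The lower bound applies equally to FAT, the post-processing method of [6], because FAT keeps the partition found by OC1. On this distribution the margin has to act during growth.

## 5 Conclusions

In [6], margin and size were treated as two separate ways to control capacity. The results here show that the margin also controls the size, and that this can be enforced one split at a time. For each fixed margin, a greedy algorithm then attains the minimax rate $d^{\lfloor1/(4\gamma^2)\rfloor}/m$, up to logarithms, in polynomial time. It tolerates arbitrary label noise, and it works with kernels and with any number of classes. Impurity alone can be exponentially worse.

These are asymptotic results, and the powers of the logarithms are large. The running time is exponential in $1/\gamma^2$, and the exponent is larger still with a fine slack. Theorem 4.3 concerns exact optimization on a distribution. It does not cover the criteria MOC1 and MOC2 of [6], whose worst-case behavior we leave open. We also leave open how closely an efficient algorithm can approach the sample size $\tilde O(K/\gamma^2)$ of [6] when some tree with K nodes makes no margin errors.
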